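# Critical horizons for the mean-field limit of controlled expanding dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance bounds for model predictive control call for a long horizon $N$, whereas the mean-field limit of the value function is taken at fixed $N$. We study how fast $N$ may grow with the number $M$ of agents when all agents receive the same scalar control. The agents start independently from a smooth positive density and follow an expanding circle map with a weak interaction of finite rank. For Lipschitz running costs and $N\ge\log M$, the microscopic and mean-field value functions differ by at most $C\sqrt{N^3/M}$ with high probability. An example without interaction attains this order in expectation for $(\log M)^3\le N\le\sqrt M$. We also identify the critical behaviour exactly for an explicit family of nonlinear maps conjugate to $x\mapsto qx$, without interaction and started from the invariant density. If $N\to\infty$ and $N^2/M\to t$, the set of attainable empirical measures converges to the set of measures within relative entropy $\frac t2\log q$ of the closed mean-field attainable set.

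## 1 Introduction

Large groups of interacting agents are commonly described by the distribution of their states. The evolution of this distribution does not involve the number $M$ of agents, which makes it attractive for control design [2, 12]. In many models, for instance in opinion formation, a single signal is sent to the whole population.

Such signals are often computed by model predictive control (MPC), which repeatedly solves an optimal control problem over $N$ steps. Under a controllability assumption, the loss with respect to the infinite-horizon optimum is bounded by an explicit factor that improves with $N$ [15, 16]. Herty and Zanella [17] carried this bound to the mean-field level by letting $M\to\infty$ in the $N$-step value function $V_{N,M}$.

That limit is taken at fixed $N$. In an application $M$ is given and $N$ is chosen. We therefore ask: *how long can the horizon be before the mean-field control problem stops describing the $M$ agents?* Under the exponential controllability assumed in [17], uniformly in $M$, the convergence $V_{N,M}\to V_{\infty,M}$ is uniform and the two limits commute. Without such an assumption, the usual Gronwall estimate gives an error $e^{CN}/\sqrt M$, which allows only logarithmic horizons.

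Rates in $M$ are known for a fixed horizon, both for a common action on a finite state space [14] and for individually controlled diffusions [6, 20]. Estimates uniform in the horizon hold for linear-quadratic problems [3]. For mean-field coupled expanding maps without control, see [18]. Their propagation of chaos is uniform in time when the expansion is strong and the coupling is weak [11]. To our knowledge, the joint dependence on $N$ and $M$ has not been determined when a common control is optimized for such dynamics.

We prove three results.

* For expanding circle maps with a weak finite-rank interaction, Lipschitz costs and $N\ge\log M$, the error in the value function is at most $C\sqrt{N^3/M}$ with high probability (Theorem 1). It vanishes if $N=o(M^{1/3})$. The trajectories are close, uniformly over all controls, if $N=o(\sqrt M)$.
* For an explicit family of nonlinear maps without interaction, we find the exact limit of the attainable set on the scale $N\asymp\sqrt M$ (Theorem 2). Beyond that scale every distribution can be approached, although all mean-field states have uniformly bounded densities.
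* For a subfamily and a quadratic control cost, the order $\sqrt{N^3/M}$ is attained in expectation for $(\log M)^3\le N\le\sqrt M$ (Theorem 3).

Hence neither the exponent $1/3$ nor the exponent $1/2$ can be improved within our class.

The mechanism is that an expanding map reads the digits of each control value one after another. Steering one chaotic orbit by tiny inputs goes back to [22]. That $N$ real parameters can fit about $N^2$ data points is known for specially designed neural networks [19], and for arbitrary separated data up to logarithmic factors [23]. Here the map is fixed, only an additive input is chosen, and the exact constant is obtained.

Section 2 fixes the notation and presents the example. Section 3 contains the error estimate, and Section 4 treats the critical horizons. Appendix A lists the results we quote, and Appendix B proves the estimates on transfer operators.

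## 2 Notation and motivating example

Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|y\|$ be the distance from $y$ to $\mathbb Z$, and put $\mathrm e(y)=\exp(2\pi iy)$. We identify circle maps with their lifts and measures with their densities. The space $\mathcal P(\mathbb T)$ of probability measures carries the Kantorovich–Rubinstein distance $\mathbf d_1$, and $H(\mu|f)$ denotes relative entropy. The constants $c,C>0$ do not depend on $M$, $N$ or the control.

For controls $u_n\in U=[-\bar u,\bar u]$ with $\bar u>0$, the agents evolve by

$$x_{i,n+1}=\Phi(x_{i,n})+\frac{\varepsilon}{M}\sum_{j=1}^MP(x_{i,n},x_{j,n})+u_n \pmod 1. \tag{2.1}$$

This is a dynamics of the type considered in [17, Section 3], posed on the circle. Its empirical measure is $m_n^u=\frac1M\sum_i\delta_{x_{i,n}}$. The mean-field dynamics is the push-forward

$$f^u_{n+1}=\Big(\Phi+\varepsilon\int P(\cdot,y)\,df^u_n(y)+u_n\Big)_{\#}f^u_n,\qquad f_0^u=f_0. \tag{2.2}$$

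**Assumption 1.** The map $\Phi$ is $C^3$, $\inf\Phi'>1$, and $\Phi(x+1)=\Phi(x)+q$ for an integer $q\ge2$. The kernel is $P(x,y)=P_1(x)\cdot P_2(y)$, with $P_1\in C^3(\mathbb T;\mathbb R^r)$ and $P_2:\mathbb T\to\mathbb R^r$ Lipschitz. The initial states are independent, with a common positive $C^2$ density $f_0$.

The alignment kernel $P(x,y)=\sin2\pi(y-x)$ has this form.

**Definition 1.** Let $\ell:\mathcal P(\mathbb T)\times U\to[0,\infty)$ be continuous, and Lipschitz in the first variable uniformly in the second. The costs and value functions are

$$J^u_{N,M}=\sum_{n=0}^{N-1}\ell(m_n^u,u_n),\qquad J_N^u=\sum_{n=0}^{N-1}\ell(f_n^u,u_n),\qquad V_{N,M}=\min_{u\in U^N}J^u_{N,M},\qquad V_N=\min_{u\in U^N}J_N^u.$$

The attainable sets are $\mathcal A_{N,M}=\{m_N^u:u\in U^N\}$ and $\mathcal A_N=\{f_N^u:u\in U^N\}$.

The objects $V_{N,M}$ and $\mathcal A_{N,M}$ are random. As in MPC, the minimizing control may depend on the initial states.

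**Example 1.** Let $v$ be a positive trigonometric polynomial with $\int_0^1 d\theta/v=1$ and $\max v<q\min v$. Put

$$\xi(\theta)=\int_0^\theta\frac{ds}{v(s)},\qquad \Phi(x)=\xi\big(q\,\xi^{-1}(x)\big),\qquad f_0=\xi_\#\mathrm{Leb},\qquad\varepsilon=0. \tag{2.3}$$

Since $\Phi'(\xi(\theta))=qv(\theta)/v(q\theta)>1$, Assumption 1 holds. The density $f_0$ is invariant under $\Phi$. In the variable $\theta=\xi^{-1}(x)$ an agent evolves by

$$\theta_{n+1}^u=\varphi_{u_n}(q\theta_n^u),\qquad\theta_0\ \text{uniform on }\mathbb T, \tag{2.4}$$

where $\varphi_a(y)=\xi^{-1}(\xi(y)+a)$ is the flow of the vector field $v$. The simplest choice is

$$v(\theta)=\frac{1+b\cos2\pi\theta}{\sqrt{1-b^2}},\qquad0\le b<\tfrac13. \tag{2.5}$$

For each fixed control the agents stay independent, so $\mathbb E\,\mathbf d_1(m_N^u,f_N^u)\le M^{-1/2}$ for all $N$. If $b=0$, then $\Phi(x)=qx$ and the control only rotates the population. In that case the same bound holds with $\sup_u$ inside the expectation. We shall see that this fails for every $b>0$.

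## 3 Error estimate for the mean-field cost functional on long horizons

We first freeze the interaction. Let $Z\subset\mathbb R^r$ be a closed ball containing the range of $P_2$. A sequence $\omega=(z_n,u_n)_n$ in $Z\times U$ defines the one-agent dynamics

$$x_{n+1}=\Phi(x_n)+\varepsilon P_1(x_n)\cdot z_n+u_n,\qquad x_0\sim f_0. \tag{3.1}$$

Let $g_n^\omega$ be the density of $x_n$, and write $\|\psi\|_{BV}=\|\psi\|_1+\operatorname{Var}\psi$. Estimates of the following kind are standard for sequences of expanding maps [1, 9]. A proof is given in Appendix B.

**Lemma 1.** *Under Assumption 1 there are $C$ and $\gamma\in(0,1)$ such that, for all sufficiently small $|\varepsilon|$ and all $\omega,\tilde\omega$:*

*(a) $g_n^\omega\ge1/C$ and $\|g_n^\omega\|_{C^2}\le C$.*

*(b) $\|g_n^\omega-g_n^{\tilde\omega}\|_\infty\le C\sum_{j<n}\gamma^{n-j}\big(|\varepsilon||z_j-\tilde z_j|+|u_j-\tilde u_j|\big)$.*

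*(c) For real $\psi$ of bounded variation and $a\in\mathbb R^{N+1}$,*

$$\mathbb E\exp\sum_{n=0}^Na_n\big(\psi(x_n)-\mathbb E\psi(x_n)\big)\le\exp\big(C\|\psi\|_{BV}^2|a|^2\big).$$

**Theorem 1.** *Under Assumption 1 there are $\varepsilon_0>0$ and $C$ with the following property. If $|\varepsilon|\le\varepsilon_0$, $M\ge2$ and $N\ge\log M$, then with probability at least $1-e^{-N^2}$*

$$\sup_{u\in U^N}\sum_{n=0}^N\mathbf d_1(m_n^u,f_n^u)^2\le C\,\frac{N^2}{M}. \tag{3.2}$$

*On the same event, with a constant that also depends on $\ell$,*

$$|V_{N,M}-V_N|\le\sup_{u\in U^N}|J^u_{N,M}-J_N^u|\le C\sqrt{N^3/M}. \tag{3.3}$$

*Proof.* Fix $\omega\in(Z\times U)^N$ and let all agents follow (3.1). They remain independent. Denote their empirical measure by $m_n^\omega$, and set

$$Y_\omega^2=\sum_{n=0}^N\mathbf d_1(m_n^\omega,g_n^\omega)^2,\qquad W_s=\big((m_n^\omega-g_n^\omega)([0,s])\big)_{n=0}^N.$$

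The distance $\mathbf d_1$ is at most the $L^1$ distance of the distribution functions, so $Y_\omega^2\le\int_0^1|W_s|^2ds$.

Lemma 1(c) and independence give $\mathbb Ee^{a\cdot W_s}\le e^{C_1|a|^2/M}$. Take $a$ to be $\sqrt{M/(4C_1)}$ times a standard Gaussian vector and integrate. This yields $\mathbb E\exp(M|W_s|^2/(8C_1))\le2^{(N+1)/2}$. By Jensen's and Markov's inequalities,

$$\mathbb P(Y_\omega>\lambda)\le2^{(N+1)/2}\exp\big(-M\lambda^2/(8C_1)\big). \tag{3.4}$$

The right side of (3.1) is Lipschitz in $(x_n,z_n,u_n)$. Hence $\omega\mapsto Y_\omega$ is $C_2^N$-Lipschitz in the maximum norm, for all initial states. Since $N\ge\log M$, the set $(Z\times U)^N$ has a net of mesh $C_2^{-N}M^{-1/2}$ with at most $e^{CN^2}$ points. A union bound in (3.4) shows that $\sup_\omega Y_\omega\le CN/\sqrt M$ with probability at least $1-e^{-N^2}$.

On this event let $u$ be arbitrary. Define $\omega=(z_n,u_n)_n$ and $\tilde\omega=(\tilde z_n,u_n)_n$ by $z_n=\int P_2\,dm_n^u$ and $\tilde z_n=\int P_2\,df_n^u$. Then $m_n^u=m_n^\omega$ and $f_n^u=g_n^{\tilde\omega}$. By Lemma 1(b), the numbers $D_n=\mathbf d_1(m_n^u,f_n^u)$ satisfy

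$$D_n\le\mathbf d_1(m_n^\omega,g_n^\omega)+C|\varepsilon|\sum_{j<n}\gamma^{n-j}D_j.$$

Young's convolution inequality gives $|D|\le Y_\omega+C|\varepsilon|(1-\gamma)^{-1}|D|$ in the Euclidean norm. For small $\varepsilon_0$ this proves (3.2). The Cauchy–Schwarz inequality then gives (3.3). ∎

Horizons $N<\log M$ are covered by applying (3.2) with $\lceil\log M\rceil$ in place of $N$. Since the estimate is uniform in $u$, it applies to the first $N$ inputs produced by any feedback, including MPC. It also transfers performance bounds to finitely many agents. If $\alpha J_N^u\le V_N$ for some $\alpha\in(0,1]$, then on the event of Theorem 1

$$\alpha J_{N,M}^u\le V_{N,M}+2C\sqrt{N^3/M}.$$

## 4 Behaviour at the critical horizons

**Assumption 2.** The system is that of Example 1, and the Fourier coefficient $\hat v(1)$ is nonzero.

This includes (2.5) for every $b\in(0,\frac13)$. We write $d$ for the degree of $v$.

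The main step is to construct about $q^{N^2/2}$ small controls, any two of which send the same random agent to asymptotically independent positions.

**Proposition 1.** *Under Assumption 2, for all large $N$ there is a set $\mathcal C_N$ of control sequences, with $0\le u_n\le q^{-\sqrt N}$ for all $n$ and $u_n=0$ for $n\ge N$, such that:*

*(i) $\log|\mathcal C_N|=\frac12N^2\log q+O(N^{3/2})$.*

*(ii) For each $(k,l)\in\mathbb Z^2\setminus\{0\}$, we have $\mathbb E\,\mathrm e(k\theta_n^u+l\theta_n^{\tilde u})\to0$ as $N\to\infty$, uniformly over $n\ge N$ and distinct $u,\tilde u\in\mathcal C_N$.*

*(iii) For all $u,\tilde u\in\mathcal C_N$ and all $n\ne m$,*

$$|\mathbb E\,\mathrm e(\theta_n^u)|+|\mathbb E\,\mathrm e(\theta_n^u\pm\theta_m^{\tilde u})|\le Cq^{-\sqrt N}.$$

*Proof.* **Step 1: construction.** Put

$$L=\lceil\sqrt N\rceil,\qquad w=q^{-L},\qquad S=Nw.$$

Any fixed power of $N$ times any fixed positive power of $w$ tends to zero. Let $K$ be the largest multiple of $2L$ not exceeding $N-11L$, and call $2L,4L,\dots,K$ the *pulse times*.

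Write $a_k=u_{k-1}$. The set $\mathcal C_N$ consists of all sequences such that

* $a_k=w$ at the pulse times;
* $a_k\in q^{k-K}\mathbb Z\cap[0,w^6)$ at the other times $k\le K$;
* $a_k=0$ for $k>K$.

At a time of the second kind there are $q^{(K-6L-k)_+}$ choices. There are $O(\sqrt N)$ pulse times, so (i) follows. The free digits will separate two trajectories, and the common pulses will keep them apart.

We work with lifts, viewed as functions of $\theta_0\in\mathbb R$. Write $\varphi_a(y)=y+av_a(y)$, where $v_a(y)$ is smooth in $(a,y)$, periodic in $y$, and $v_0=v$. With $y_k=q\theta_{k-1}$ we have $\theta_k=\varphi_{a_k}(y_k)$ and

$$y_n=q^{n-k}y_k+\sum_{k\le j<n}q^{n-j}a_jv_{a_j}(y_j),\qquad 1\le k\le n. \tag{4.1}$$

Since $\sum a_k\le S$, the chain rule gives

$$y_n'=q^n(1+O(S)). \tag{4.2}$$

Suppose that $|y_j^{(i)}|\le2q^{ij}$ for $i=1,2,3$ and all $j<n$. Differentiating (4.1) with $k=1$ gives

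$$|y_n^{(i)}|\le Cq^{in}\sum_{j<n}a_jq^{-(i-1)(n-j)},\qquad i=2,3.$$

This is at most $Cwq^{in}\le 2q^{in}$, so the hypothesis holds for all $n$ by induction. In particular,

$$|y_n''|\le Cwq^{2n}\quad\text{for all }n,\qquad|y_p'''|\le Cw^5q^{3p}\quad\text{at pulse times }p. \tag{4.3}$$

Because $\theta_n=y_{n+1}/q$, the bounds on the first two derivatives hold for $\theta_n$ as well.

Let a tilde refer to a second control. Fix $k,l\in\mathbb Z$ and let $\phi=k\theta_n+l\tilde\theta_m$, where $|kq^n+lq^m|\ge\frac12q^{\max(n,m)}$. Integration by parts over one period gives

$$|\mathbb E\,\mathrm e(\phi)|\le\int_0^1\frac{|\phi''|}{\phi'^2}\le C_{k,l}\,w.$$

This proves (iii), and it proves (ii) when $k+l\ne0$. It remains to treat $\tilde\theta_n-\theta_n$ for distinct controls. Put $E_n=\tilde y_n-y_n$. All estimates below are uniform in the pair of controls.

**Step 2: first separation.** We show that $\mathbb P(\|E_p\|<w^3)=o(1)$ at some pulse time $p$.

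Let $c_k=q^{-k}(\tilde a_k-a_k)$ and $\sigma=(\sum c_k^2)^{1/2}$. Then $q^{-K}\le\sigma\le w^6$. Since $q^{2L}=w^{-2}$, there is a pulse time $p$ with

$$w^{5/2}<q^p\sigma\le w^{1/2}. \tag{4.4}$$

We have $E_1=0$, and the mean value theorem gives

$$E_{k+1}=q\big[(1+O(w))E_k+(\tilde a_k-a_k)(v(y_k)+O(w))\big].$$

Therefore $E_p=q^p\sum_{k<p}c_k(v(y_k)+O(S))$. In particular $|E_p|\le C\sqrt{Nw}<\frac12$, so $\|E_p\|=|E_p|$.

By (4.2), $\vartheta=q^{-p}y_p$ is a circle diffeomorphism with derivative $1+O(S)$. By (4.1), $y_k=q^k\vartheta+O(w)$ for $k<p$. Also $q^p\sum_{k\ge p}|c_k|\le2w^6$. Hence

$$E_p=q^pF(\vartheta)+O\big(\sqrt N\,Sq^p\sigma+w^6\big),\qquad F(\vartheta)=\sum_{k=1}^Kc_kv(q^k\vartheta).$$

In view of (4.4), for large $N$,

$$\|E_p\|<w^3\quad\Longrightarrow\quad|F(\vartheta)|\le2w^{1/2}\sigma. \tag{4.5}$$

We next bound $\|F\|_2$ from below. The numbers $\hat F(q^m)$, $m\ge0$, are the coefficients of the polynomial

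$$\Big(\sum_{l\ge0}\hat v(q^l)z^l\Big)\Big(\sum_kc_kz^k\Big).$$

The first factor is a fixed nonzero polynomial. Multiplying a polynomial of degree at most $n$ by $z-\zeta$ reduces the Euclidean norm of its coefficients by a factor of at most $n+1$. This is seen by dividing back, from the top coefficient if $|\zeta|\le1$ and from the bottom one otherwise. Thus $\|F\|_2\ge cN^{-C}\sigma$.

The spectrum of $F$ lies in $\Sigma=\{jq^k:|j|\le d,\ k\ge0\}$. If $\lambda\ne\lambda'$ belong to $\Sigma$ and $|\lambda|\ge|\lambda'|$, then

$$|\lambda|/(2d)\le|\lambda-\lambda'|\le2|\lambda|.$$

Indeed, either $|\lambda'|\le|\lambda|/2$, or both numbers are multiples of a power of $q$ that is at least $|\lambda|/(2d)$. So each nonzero integer has boundedly many representations as $\lambda-\lambda'$, and Nazarov's inequality (A5) applies.

If the set $\{|F|\le2w^{1/2}\sigma\}$ had measure at least $\eta$, then (A5) would give $c^2N^{-2C}\le4C_\eta w$. This is false for large $N$. With (4.5), the claim follows.

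**Step 3: effect of one pulse.** Let $p$ be any pulse time. Divide $[0,1]$ into $q^p$ equal cells. On one cell use the variable $s\in[0,1]$ given by $\theta_0=q^{-p}(j+s)$. Write $y=y_p$, $E=E_p$ and

$$\Delta=\tilde\theta_p-\theta_p=E+w\,[v_w(y+E)-v_w(y)].$$

With derivatives now taken in $s$, (4.2) and (4.3) give

$$y'=1+O(S),\qquad E'''=O(w^5),\qquad\Delta''=O(1).$$

Call the cell *good* if $\|E(s)\|\ge w^3$ for some $s$. Put $\delta_i=E^{(i)}(0)$ and $\rho=w\|\delta_0\|+|\delta_1|+|\delta_2|$. On a good cell, Taylor's formula gives $\rho\ge w^4/2$.

The function $G_a(x)=v_a'(x+\delta_0)-v_a'(x)$ and its first derivatives in $(a,x)$ are $O(\|\delta_0\|)$. On a good cell we also have $E-\delta_0=O(\rho)$ and $E'=\delta_1+\delta_2s+O(w\rho)$. Consequently

$$\Delta'=E'\big(1+wv_w'(y+E)\big)+wy'\,[v_w'(y+E)-v_w'(y)]=\Pi+O(S\rho),$$

where

$$\Pi(s)=\delta_1+\delta_2s+wG_0(y(0)+s).$$

The function $\Pi$ lies in the space spanned by $s$ and the trigonometric polynomials of degree at most $d$. The function $G_0$ has mean zero, and $|\hat G_0(1)|\ge c\|\delta_0\|$ because $\hat v(1)\ne0$. Thus any fixed norm of $\Pi$ on this space is comparable to $\rho$.

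This space is the solution space of a constant-coefficient differential equation of order $2d+2$. Hence $\max_{i\le2d+1}|\Pi^{(i)}(s)|\ge c\rho$ at every $s\in[0,1]$, while all derivatives of order at most $2d+2$ are $O(\rho)$. We can therefore split $[0,1]$ into boundedly many intervals, on each of which one $|\Pi^{(i)}|$ with $i\le2d+1$ is at least $c\rho/2$.

By (A4), the set $\{|\Pi|\le w^{1/2}\rho\}$ has measure at most $Cw^c$. Moreover $\Pi$ has at most $2d+1$ intervals of monotonicity, since $\Pi'$ is a trigonometric polynomial. So, apart from a set of measure at most $Cw^c$, a good cell consists of boundedly many intervals on which

$$\tfrac12w^{1/2}\rho\le|\Delta'|\le C\rho. \tag{4.6}$$

**Step 4: separation persists.** Let $p<K$ be a pulse time. By (4.1),

$$E_{p+2L}=w^{-2}\Delta+O(w^4).$$

So $\|E_{p+2L}\|<w^3$ forces $\Delta$ to be within $2w^5$ of a point of $w^2\mathbb Z$. On an interval where (4.6) holds, at most $C(1+\rho w^{-2})$ such points are relevant. Each contributes measure at most $8w^{9/2}/\rho$. Since $\rho\ge w^4/2$, the total is at most $Cw^{1/2}$.

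The cells that are not good lie in $\{\|E_p\|<w^3\}$. Therefore

$$\mathbb P(\|E_{p+2L}\|<w^3)\le\mathbb P(\|E_p\|<w^3)+Cw^c.$$

Starting from Step 2 and iterating at most $N$ times, we get $\mathbb P(\|E_K\|<w^3)=o(1)$.

**Step 5: equidistribution.** Apply Step 3 with $p=K$. The good cells have total measure $1-o(1)$. For $n\ge N$ and $k\ne0$,

$$k(\tilde\theta_n-\theta_n)=\lambda\Delta,\qquad|\lambda|=|k|q^{n-K}\ge w^{-11}.$$

On each interval in (4.6) we have $|\Delta'|\ge w^5$ and $|\Delta''|\le C$. Integration by parts gives $|\int\mathrm e(\lambda\Delta)\,ds|\le Cw^{-10}/|\lambda|\le Cw$. Summing over intervals and cells proves (ii) for $k+l=0$. ∎

Under Assumption 2 the sets $\mathcal A_N$ increase with $N$, because the zero control preserves $f_0$. Let $\mathcal A$ be the closure of their union. By Lemma 1(a), it is compact in the uniform norm and consists of densities between $1/C$ and $C$.

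**Definition 2.** For $R\in[0,\infty]$, let

$$I(\mu)=\min_{f\in\mathcal A}H(\mu|f),\qquad\mathcal B_R=\{\mu\in\mathcal P(\mathbb T):I(\mu)\le R\}.$$

The function $I$ is lower semicontinuous, so $\mathcal B_R$ is compact. We have $\mathcal B_0=\mathcal A$ and $\mathcal B_\infty=\mathcal P(\mathbb T)$.

**Theorem 2.** *Let Assumption 2 hold, and let $M,N\to\infty$ with $N^2/M\to t\in[0,\infty]$. Then, in probability and in the Hausdorff distance induced by $\mathbf d_1$,*

$$\mathcal A_{N,M}\longrightarrow\mathcal B_R,\qquad R=\frac t2\log q.$$

*Every $\mu$ with $H(\mu|f_0)<R$ is approached using only controls of size at most $q^{-\sqrt N}$.*

*Proof.* **Attainable measures are close to $\mathcal B_R$.** We may assume $t<\infty$. Fix $\eta>0$, and let $T^u$ be the lifted $N$-step map of one agent.

The derivative $\partial_{u_n}T^u(x_0)$ is the positive spatial derivative of a circle map of degree $q^{N-n-1}$, evaluated at $x_{n+1}$. By Lemma 1(a) its expectation is at most $Cq^{N-n}$.

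Divide $U^N$ into boxes whose $n$th side has length at most $q^{n-N}/N^2$. The number of boxes can be taken to be

$$\exp\big(\tfrac12N^2\log q+O(N\log N)\big)=e^{(R+o(1))M}. \tag{4.7}$$

For a box with lowest corner $u^-$ and highest corner $u^+$, put

$$D_i=\min\{1,\ T^{u^+}(x_{i,0})-T^{u^-}(x_{i,0})\}.$$

By monotonicity, $\mathbf d_1(m_N^u,m_N^{u^-})\le\frac1M\sum_iD_i$ throughout the box. The $D_i$ are independent and $\mathbb ED_i\le C/N$. Convexity gives $\mathbb EN^{D_i}\le1+N\mathbb ED_i\le C$, so

$$\mathbb P\Big(\sum_iD_i>\eta M\Big)\le C^MN^{-\eta M}. \tag{4.8}$$

Let $\mathcal F=\{\mu:\mathbf d_1(\mu,\mathcal B_R)\ge\eta\}$. By compactness, $\inf_{\mathcal F}I>R+3\kappa$ for some $\kappa>0$. Choose a finite subset of $\mathcal A$ such that every $f\in\mathcal A$ satisfies $f\le e^\kappa f'$ for one of its elements $f'$. The measure $m_N^{u^-}$ is the empirical measure of an independent sample from $f_N^{u^-}\in\mathcal A$. Applying (A1) to the finitely many $f'$ gives, for large $M$ and all corners,

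$$\mathbb P(m_N^{u^-}\in\mathcal F)\le e^{\kappa M}e^{-(R+3\kappa)M}. \tag{4.9}$$

By (4.7)–(4.9), with probability tending to one, $\mathcal A_{N,M}$ lies within distance $2\eta$ of $\mathcal B_R$.

**Measures with $H(\mu|f_0)<R$ are approached.** We combine a second moment estimate with concentration, a device due to Frieze [13]. Work in the variable $\theta$, in which $f_0$ is Lebesgue measure.

Divide $\mathbb T$ into $Q$ equal arcs, with $\mu$-masses $\pi_1,\dots,\pi_Q$. By Jensen's inequality,

$$h:=\sum_j\pi_j\log(Q\pi_j)\le H(\mu|f_0)<R.$$

Choose integers $M_j\ge0$ with sum $M$ and $M_j/M\to\pi_j$. For $u\in\mathcal C_N$, let $\Omega_u$ be the event that at time $N$ the $j$th arc contains exactly $M_j$ agents, for every $j$.

By Proposition 1(ii), the law of $(\theta_N^u,\theta_N^{\tilde u})$ converges weakly to Lebesgue measure on $\mathbb T^2$, along any sequence of pairs $u\ne\tilde u$. Each product of two arcs therefore has probability $(1+o(1))Q^{-2}$, uniformly in the pair. The agents are independent, so Stirling's formula gives, again uniformly,

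$$\mathbb P(\Omega_u)=e^{-Mh+o(M)},\qquad\mathbb P(\Omega_u\cap\Omega_{\tilde u})=e^{-2Mh+o(M)}.$$

By Proposition 1(i), $|\mathcal C_N|\ge e^{Mh}$ for large $M$. The Cauchy–Schwarz inequality yields

$$\mathbb P\Big(\bigcup_u\Omega_u\Big)\ge\frac{\big(\sum_u\mathbb P(\Omega_u)\big)^2}{\sum_{u,\tilde u}\mathbb P(\Omega_u\cap\Omega_{\tilde u})}\ge e^{-o(M)}.$$

On this union, $X=\min_{u\in\mathcal C_N}\mathbf d_1(m_N^u,\mu)$ is at most $1/Q+o(1)$. Changing one initial state changes $X$ by at most $1/M$. By (A2), a fixed deviation of $X$ from its mean has exponentially small probability. Hence $\limsup\mathbb EX\le1/Q$. Since $Q$ is arbitrary, $\mathbb EX\to0$.

**All of $\mathcal B_R$ is approached.** Suppose that $H(\mu|f)<R$, where $f=T_\#f_0\in\mathcal A_k$ and $T$ is a fixed controlled $k$-step map. The measure

$$\mu_0=\Big(\frac{d\mu}{df}\circ T\Big)f_0$$

satisfies $T_\#\mu_0=\mu$ and $H(\mu_0|f_0)=H(\mu|f)$. We approach $\mu_0$ in $N-k$ steps and then apply the Lipschitz map $T$.

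For $0<R<\infty$ such measures $\mu$ are dense in $\mathcal B_R$. To see this, mix a given element of $\mathcal B_R$ with its minimizing density, and then approximate that density uniformly by elements of $\bigcup_k\mathcal A_k$. For $R=\infty$ they include all measures with bounded density. For $R=0$, each element of $\bigcup_k\mathcal A_k$ is approached by the law of large numbers. In every case a finite net of the compact set $\mathcal B_R$ completes the proof. ∎

It follows that the optimal value of any continuous terminal cost converges in probability to its minimum over $\mathcal B_R$. The mean-field model predicts the minimum over $\mathcal B_0$.

The convergence of attainable sets extends at once to one type of interaction. If $P(x,y)$ depends only on $y$ and $\bar u\ge\frac12$, the control absorbs the interaction modulo one. The attainable sets are then the same for every $\varepsilon$.

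**Example 2.** Take $q=2$ and (2.5) with $b>0$, however small. Consider an arc of $f_0$-mass $2^{-k}$. Conditioning $f_0$ on this arc gives relative entropy $k\log2$. For any $\eta>0$, therefore, $(1+\eta)\sqrt{2kM}$ steps suffice, with high probability, to put all but a vanishing fraction of the agents in the arc. The controls have size at most $2^{-\sqrt N}$. By Lemma 1(b), the same controls leave mass $2^{-k}+o(1)$ in the arc in the mean-field model.

We finally return to running costs.

**Theorem 3.** *Consider Example 1 with $v$ given by (2.5) and $0<b<\frac13$, and let*

$$\ell(f,u)=\int\big(1-\cos2\pi\xi^{-1}(x)\big)\,df(x)+\frac\nu2u^2,$$

*where $\nu$ is fixed and sufficiently large. Then $V_N=N$. For all large $M$ and $(\log M)^3\le N\le\sqrt M$,*

$$c\sqrt{N^3/M}\le V_N-\mathbb EV_{N,M}\le C\sqrt{N^3/M}.$$

*Proof.* **The mean-field value.** In the variable $z=\mathrm e(\theta)$, the flow of $v$ solves

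$$\dot z=\pi i(1-b^2)^{-1/2}(b+2z+bz^2).$$

It consists of Möbius automorphisms $\mathcal M_a$ of the closed unit disc. Thus $\mathrm e(\theta_n^u)$ extends holomorphically to the disc as a function of $\mathrm e(\theta_0)$. By the mean value property, $\zeta_n=\mathbb E\,\mathrm e(\theta_n^u)$ satisfies

$$\zeta_0=0,\qquad\zeta_{n+1}=\mathcal M_{u_n}(\zeta_n^q).$$

The vector field is purely imaginary at $z=0$, so $|\operatorname{Re}\zeta_{n+1}|\le C(u_n^2+|\zeta_n|^2)$. Lemma 1(b) with $\tilde u=0$ gives $\sum_{n<N}|\zeta_n|^2\le C\sum_{n<N}u_n^2$. Hence

$$J_N^u\ge N+(\nu/2-C)\sum_{n<N}u_n^2.$$

Since $J_N^0=N$, we have $V_N=N$ for large $\nu$.

**The upper bound.** This follows from Theorem 1. The exceptional event contributes at most $CNe^{-N^2}$.

**The lower bound.** Choose $\mathcal C\subset\mathcal C_{\lceil N/2\rceil}$ with $h:=\log|\mathcal C|\in[\eta N^2/2,\eta N^2]$. The small constant $\eta$ is fixed below. For $u\in\mathcal C$ put

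$$Z_u(\theta_0)=\sum_{n<N}\cos2\pi\theta_n^u,\qquad\bar Z_u=Z_u-\mathbb EZ_u.$$

As $N\ge(\log M)^3$, we have $q^{-\sqrt{N/2}}\le M^{-2}$ for large $M$. By Proposition 1, both $\mathbb EZ_u$ and the control cost are $O(N/M^2)$. It therefore suffices to prove

$$\mathbb E\max_{u\in\mathcal C}\frac1M\sum_{i=1}^M\bar Z_u(\theta_{i,0})\ge c\sqrt{N^3/M}. \tag{4.10}$$

Expand $\mathbb E(Z_u-Z_{\tilde u})^2$ for $u\ne\tilde u$. By Proposition 1(iii), the terms with two different times sum to $o(1)$. The remaining terms are nonnegative, and by (ii) those with $n\ge\lceil N/2\rceil$ equal $1+o(1)$. Hence $\mathbb E(\bar Z_u-\bar Z_{\tilde u})^2\ge N/3$. If $(\Gamma_u)$ is a centred Gaussian vector with the covariance of $(\bar Z_u)$, then (A3) gives

$$\mathbb E\max_u\Gamma_u\ge c_1\sqrt{Nh}. \tag{4.11}$$

We compare the two maxima by Lindeberg's replacement method for $\mathcal G(y)=\log\sum_ue^{y_u}$, as in [8]. Let $Y$ be a centred random vector with $\mathbb Ee^{\lambda Y_u}\le e^{\lambda^2\tau^2}$ for all $\lambda$ and $u$, where $\tau\le1$. For fixed $y$, let $\langle\cdot\rangle$ be the average over $u$ with weights proportional to $e^{y_u}$.

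The third derivative of $s\mapsto\mathcal G(y+sY)$ is a third cumulant under the tilted weights. For $s\in[0,1]$ its modulus is at most

$$8\,\frac{\langle|Y|^3e^{sY}\rangle}{\langle e^{sY}\rangle}\le8\,\langle|Y|^3e^{|Y|}\rangle\,\langle e^{|Y|}\rangle,$$

with absolute values taken coordinatewise. By the Cauchy–Schwarz and Jensen inequalities, the expectation of the right side is at most $C\tau^3$, uniformly in $y$. So the covariance of $Y$ determines $\mathbb E\mathcal G(y+Y)$ up to $O(\tau^3)$.

Take $\beta=3c_1^{-1}\sqrt{h/(MN)}$. By Lemma 1(c), both $\beta\bar Z$ and $\beta\Gamma$ satisfy the hypothesis with $\tau=C\sqrt{h/M}\le C\sqrt\eta$. Replace the $M$ independent summands one at a time by Gaussian vectors. Using $\max y\le\mathcal G(y)\le\max y+h$ and (4.11), we obtain

$$\beta\,\mathbb E\max_u\sum_i\bar Z_u(\theta_{i,0})\ge\beta c_1\sqrt{MNh}-h-CM\tau^3\ge(2-C\sqrt\eta)\,h.$$

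For small $\eta$ this is at least $h$. Dividing by $\beta M$ gives the lower bound $\frac{c_1}3\sqrt{Nh/M}$, which proves (4.10). ∎

## 5 Conclusion

For expanding circle maps with a weak finite-rank interaction and a common control, the mean-field model gives the value function up to a vanishing error if $N=o(M^{1/3})$. It gives the attainable distributions if $N=o(M^{1/2})$. Both exponents are optimal in this class. In the family of Assumption 2, each agent can be given $\frac{N^2}{2M}\log q$ units of relative entropy beyond what the mean-field model allows, however weak the nonlinearity.

Our lower bounds use a smooth conjugacy to a linear map. We have not proved them for general expanding maps or for alignment kernels. We also leave open whether the order $\sqrt{N^3/M}$ is attained for $\sqrt M<N\le M$. The controls that we use are specified to order $N$ digits, and the proof gives no efficient way to select them.

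## Appendix A

We use the following known results.

**(A1) Sanov's upper bound** [10]. If $m$ is the empirical measure of $M$ independent samples from $f$, and $\mathcal F\subset\mathcal P(\mathbb T)$ is closed, then $\limsup_M\frac1M\log\mathbb P(m\in\mathcal F)\le-\inf_{\mu\in\mathcal F}H(\mu|f)$.

**(A2) Bounded differences** [4]. If a function $X$ of $M$ independent variables changes by at most $1/M$ when one variable changes, then $\mathbb P(|X-\mathbb EX|\ge\eta)\le2e^{-2\eta^2M}$.

**(A3) Sudakov's inequality** [4]. If a centred Gaussian vector $(\Gamma_u)_{u\in\mathcal C}$ satisfies $\mathbb E(\Gamma_u-\Gamma_{\tilde u})^2\ge\delta^2$ for all $u\ne\tilde u$, then $\mathbb E\max_u\Gamma_u\ge c\,\delta\sqrt{\log|\mathcal C|}$ with a universal $c>0$.

**(A4) Sublevel estimate** [5]. If $j\ge1$ and a real $C^j$ function satisfies $|\phi^{(j)}|\ge\lambda>0$ on an interval, then $|\phi|\le\tau$ on a subset of that interval of measure at most $C_j(\tau/\lambda)^{1/j}$.

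**(A5) Nazarov's form of Zygmund's inequality** [21, Chapter 3]; see also the account in [7]. Let $\Sigma\subset\mathbb Z$ satisfy

$$\sup_{n\ne0}\#\{(\lambda,\lambda')\in\Sigma^2:\lambda-\lambda'=n\}<\infty.$$

For each $\eta>0$ there is $C_\eta$ such that $\int_{\mathbb T}|F|^2\le C_\eta\int_E|F|^2$ for every $F\in L^2(\mathbb T)$ with spectrum in $\Sigma$ and every measurable $E$ with $|E|\ge\eta$.

## Appendix B

We prove Lemma 1. For small $|\varepsilon|$, the maps in (3.1) have derivative at least some $\Lambda>1$, and their first three derivatives are uniformly bounded. Let $\Psi$ be the inverse of their lifted composition from time $j$ to time $n$. Densities are transported by

$$\mathcal L_{j,n}\phi(y)=\sum_{k=0}^{q^{n-j}-1}\phi(\Psi(y+k))\,\Psi'(y+k),\qquad y\in[0,1).$$

The chain rule and summation of geometric series give $0<\Psi'\le\Lambda^{j-n}$ and $|(\log\Psi')'|,|(\log\Psi')''|\le C_0$. With $I_k=\Psi([k,k+1))$, it follows that

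$$e^{-C_0}|I_k|\le\Psi'(y+k)\le e^{C_0}|I_k|.$$

So the operators $\mathcal L_{j,n}$ are uniformly bounded on $C^2$, and $\mathcal L_{j,n}1\ge e^{-C_0}$. This proves (a).

The same bounds give

$$\operatorname{Var}\mathcal L_{j,n}\phi\le\Lambda^{j-n}\operatorname{Var}\phi+C_0\|\phi\|_1.$$

Suppose that $\int\phi=0$, and let $\bar\phi$ equal the average $\phi_k$ of $\phi$ on each $I_k$. Then $\|\phi-\bar\phi\|_1\le\Lambda^{j-n}\operatorname{Var}\phi$, and

$$\mathcal L_{j,n}\bar\phi(y)=\sum_k\phi_k\big(\Psi'(y+k)-e^{-C_0}|I_k|\big).$$

The brackets are nonnegative, so

$$\|\mathcal L_{j,n}\phi\|_1\le(1-e^{-C_0})\|\phi\|_1+\Lambda^{j-n}\operatorname{Var}\phi.$$

For a fixed large value of $n-j$, these inequalities make $\mathcal L_{j,n}$ a strict contraction on mean-zero functions in the norm $\|\phi\|_1+\frac{e^{-C_0}}{2C_0}\operatorname{Var}\phi$. Iterating, we find $\gamma\in(0,1)$ with

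$$\|\mathcal L_{j,n}\phi\|_\infty\le C\gamma^{n-j}\|\phi\|_{BV}\qquad\text{whenever }\int\phi=0. \tag{B.1}$$

For (b), write

$$g_n^\omega-g_n^{\tilde\omega}=\sum_{j<n}\mathcal L_{j+1,n}\big(\mathcal L_{j,j+1}-\tilde{\mathcal L}_{j,j+1}\big)g_j^{\tilde\omega}.$$

Let $T_s$ interpolate linearly between the two maps at time $j$, with transfer operator $\mathcal L_s$. Then $\partial_s\mathcal L_sg=-\partial_x\mathcal L_s(g\,\partial_sT_s)$. By (a), the function $(\mathcal L_{j,j+1}-\tilde{\mathcal L}_{j,j+1})g_j^{\tilde\omega}$ has $C^1$ norm at most $C(|\varepsilon||z_j-\tilde z_j|+|u_j-\tilde u_j|)$. It has mean zero, so (B.1) gives (b).

For (c), put $\psi_n=\psi-\mathbb E\psi(x_n)$, $X=\sum_{n\le N}a_n\psi_n(x_n)$ and

$$h_n=\frac1{g_n^\omega}\sum_{j\le n}a_j\mathcal L_{j,n}(\psi_jg_j^\omega).$$

By (a) and (B.1), $\|h_n\|_\infty\le C\|\psi\|_{BV}\sum_{j\le n}\gamma^{n-j}|a_j|$. The $\sigma$-fields generated by $x_n\in\mathbb T$ decrease with $n$, and

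$$\mathbb E[X|x_n]=h_n(x_n)+\sum_{j>n}a_j\psi_j(x_j).$$

Hence $X$ is the sum of the reverse martingale differences $h_N(x_N)$ and

$$h_n(x_n)+a_{n+1}\psi_{n+1}(x_{n+1})-h_{n+1}(x_{n+1}),\qquad0\le n<N.$$

By Young's inequality, the squares of their uniform norms sum to at most $C\|\psi\|_{BV}^2|a|^2$. The Azuma–Hoeffding bound on exponential moments gives (c). ∎
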